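# Exact Solution of $\mathscr P_*(\kappa)$-HLCP by a Large-Update Kernel Method in $O\big(\sqrt{1+\kappa}\,n^{3/2}\log(n+\kappa+\chi)\big)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a large-update interior-point method, based on a new kernel function, that solves a horizontal linear complementarity problem (HLCP) exactly or reports that it has no solution. It requires two numbers $\kappa$ and $\chi$: some positive scaling of the variables must make the problem $\mathscr P_*(\kappa)$, and some possibly different scaling must give it circuit imbalance at most $\chi$. Neither scaling has to be known, and no starting point is needed. In exact real arithmetic the method takes $O\big(\sqrt{1+\kappa}\,n^{3/2}\log(n+\kappa+\chi)\big)$ iterations, for every right-hand side.

**Keywords** $\mathscr P_*(\kappa)$-horizontal linear complementarity problem, kernel function, large-update method, optimized handicap, circuit imbalance.

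**AMS 2010 subject classifications** 90C33, 90C51

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the HLCP asks for $(z,w)\in\mathbb R^{2n}$ with
$$-Mz+Nw=q,\qquad (z,w)\ge0,\qquad zw=0. \tag{1.1}$$
Put $A=[-M\ \ N]$ and $\mathcal L=\ker A$. For $\kappa\ge0$ put $K=1+4\kappa$ and $\pi(t)=\max\{t,Kt\}$. The problem is $\mathscr P_*(\kappa)$, in the sense of Kojima et al. [9], if
$$\sum_{i=1}^n\pi(z_iw_i)\ge0\quad\text{for all }(z,w)\in\mathcal L. \tag{1.2}$$
The least such $\kappa$ is the *handicap*. The class contains linear optimization (LO), convex quadratic optimization and discounted turn-based stochastic games.

In 2009, Wang and Bai [16] applied kernel functions in the style of Bai et al. [1] to this problem. The best large-update bound in the unified analysis of Lesaja and Roos [10] is $O((1+\kappa)\sqrt n\log n\log\frac n\varepsilon)$. In 2014, Potra [13] obtained $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood. In 2025, Mokrani, Chalekh and Djeffal [12] stated the bound
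$$O\Big((p+1)\,n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\Big)$$
for reaching accuracy $\varepsilon$ from a centered interior point. For the best $p$ this is $O(\sqrt n\log n\log\frac n\varepsilon)$. Their step-size lemmas are quoted from LO and do not account for $\kappa$, so we compare with their bound for fixed $\kappa$.

In 2026, Ma, Végh and Vladu [11] reduced the factor in front of $\log\frac n\varepsilon$ to $\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\}$. In the same year, E.-Nagy and Végh [7] used the ellipsoid method to replace the handicap by the *optimized handicap*, its infimum over rescalings, at the price of a higher polynomial in the input size. All these bounds grow with the accuracy or with the encoding length of $q$.

For LO, bounds that depend on the matrix alone go back to Tardos [14]. Vavasis and Ye [15] need $O(n^{3.5}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is a condition number of the $m\times n$ constraint matrix. Dadush et al. [4] need $O(n^{2.5}\log n\log(n+\bar\chi^*))$, where $\bar\chi^*$ is the infimum of $\bar\chi$ over column scalings. Dadush, Natura and Végh [5] use $O(mn)$ approximate solves. Recent preprints extend Tardos's theorem to separable quadratic objectives [3] and announce a strongly polynomial algorithm of high degree for LO [17].

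This paper removes the accuracy and the starting point from the theorem of [12], and it works with the optimized handicap. A nonzero vector of a subspace is *elementary* if its support is minimal. The *circuit imbalance* of the subspace is the largest ratio between the moduli of two nonzero entries of an elementary vector (and is 1 for the zero subspace). We assume that we are given $\kappa\ge0$ and $\chi\ge1$ such that:

- **(A1)** $\ker(AD_1)$ satisfies (1.2) for some positive diagonal matrix $D_1$;
- **(A2)** $\ker(AD_2)$ has circuit imbalance at most $\chi$ for some positive diagonal matrix $D_2$.

The matrices $D_1$ and $D_2$ are unknown. Every $\mathscr P_*(\kappa)$-HLCP satisfies (A1), and (A2) holds for some finite $\chi$. Our main result, Theorem 5.2, solves (1.1) exactly, or decides that it has no solution, in
$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(n+\kappa+\chi)\big)$$
iterations. As a by-product, under (1.2) and from a centered interior point, the method reaches accuracy $\varepsilon$ in $O(\sqrt{(1+\kappa)n}\log\frac n\varepsilon)$ iterations.

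Several ideas are borrowed. Learning a rescaling from a stalled interior-point step is due to [7]; we use a multiplicative update in place of the ellipsoid method. Shrinking upper bounds on the variables follows Chubanov [2]. Replacing the data by data of smaller range is in the spirit of Frank and Tardos [8], and the use of circuits follows [4, 5, 6].

Section 2 describes the generic algorithm, Section 3 studies its kernel function, and Section 4 counts its iterations. Section 5 derives the exact algorithm, and Section 6 concludes.

Operations on vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $x=(z,w)$, and $\bar j$ is the index complementary to $j$, so that $\{x_j,x_{\bar j}\}$ is a pair $\{z_i,w_i\}$. A *transversal* is a set containing exactly one index of each pair. We compute in exact real arithmetic with square roots.

## 2. Preliminaries

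### 2.1. Weighted central path for $\mathscr P_*(\kappa)$-HLCP

A vector $\omega^*\in\mathbb R^n_{++}$ is *admissible* for $\mathcal L$ if
$$\sum_i\omega_i^*\,\pi(z_iw_i)\ge0\quad\text{for all }(z,w)\in\mathcal L. \tag{2.1}$$
Assumption (A1) says that an admissible vector exists. Then $(z,-z)\in\mathcal L$ forces $z=0$, so $M+N$ is nonsingular and $\dim\mathcal L=n$. The function $\pi$ is nondecreasing, positively homogeneous and subadditive. In particular,
$$\pi(s-t)\le Ks-t\qquad(s,t\ge0). \tag{2.2}$$

Until Section 5.3 we assume that a number $R\ge1$ is known for which some unknown admissible $\omega^*$ lies in $[1/R,1]^n$.

**Lemma 2.1**
If $x,x'\ge0$ and $Ax=Ax'=q$, then $x'_jx_{\bar j}\le KR\,(z^Tw+z'^Tw')$ for every $j$.

*Proof*
By (2.1) for $x-x'$ and (2.2), we have $\sum_i\omega_i^*(z_iw_i'+z_i'w_i)\le K\sum_i\omega_i^*(z_iw_i+z_i'w_i')$. All terms are nonnegative, and $1/R\le\omega_i^*\le1$. □

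The algorithm keeps its own weights $\omega\in[1/R,1]^n$ and stays near the path on which $\omega zw$ is a multiple of $e$. For $\mu>0$ let
$$v=\sqrt{\omega zw/\mu},\qquad \mathcal N(\omega,\mu)=\{x>0:\ Ax=q,\ v>e,\ \|v\|^2\le18n\}.$$

### 2.2. The search directions

Let $\psi$ be the kernel function of Section 3. Put $\Psi(v)=\sum_i\psi(v_i)$, $g=\nabla\Psi(v)$ and $\gamma=e+|g|$. For $(\Delta z,\Delta w)\in\mathcal L$ define
$$a=\frac v2\Big(\frac{\Delta z}z+\frac{\Delta w}w\Big),\qquad b=\frac v2\Big(\frac{\Delta z}z-\frac{\Delta w}w\Big).$$
The pairs $(a,b)$ form an $n$-dimensional subspace $\mathcal M$, and $a^2-b^2=\omega\Delta z\Delta w/\mu$. In place of the classical equation $2a=-g$, we solve the linear least squares problem
$$\min_{(a,b)\in\mathcal M}\ g^Ta+\tfrac12\sum_i(\gamma_i^2a_i^2+\gamma_ib_i^2). \tag{2.3}$$
At its minimizer put
$$\nu=\Big(\sum_i(\gamma_i^2a_i^2+\gamma_ib_i^2)\Big)^{1/2},\qquad \alpha=g+\gamma^2a,\qquad\beta=\gamma b.$$
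Optimality gives
$$(\alpha,\beta)\perp\mathcal M,\qquad g^Ta=-\nu^2. \tag{2.4}$$

Fix $\eta=1/32$. An inner iteration is one of two steps.

*Damped step*, taken if $\nu>1/4$. Replace $(z,w)$ by $(z,w)+\frac\eta\nu(\Delta z,\Delta w)$.

*Weight step*, taken if $\nu\le1/4$. Choose $h_i\in[-\frac12,\frac12]$ minimizing $|\beta_i+h_i\alpha_i|$, and let $S$ be the support of $\beta+h\alpha$. Find $(a',b')\in\mathcal M$ with $a'-hb'=\alpha$. Put
$$r^+=\frac{K\alpha^2}{\|\alpha\|^4},\qquad r_i^-=\frac{(b_i')^2}{\|b'_S\|^2}\ \ (i\in S),\qquad r_i^-=0\ \ (i\notin S).$$
Replace $\omega_i$ by the point of $[1/R,1]$ nearest to $\omega_i/\big(1+\eta(r_i^--r_i^+)\big)$.

### 2.3. The generic interior-point algorithm

**Algorithm 1**

> **Input** $K$, $R$, a stopping level $\bar\mu>0$, weights $\omega$, a value $\mu$ and a point $x\in\mathcal N(\omega,\mu)$.
> **Begin**
> **While** $\mu\ge\bar\mu$ **do**
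>  $\mu=\mu/4$; recompute $v$;
>  **While** $\|v\|^2>18n$ **do**
>   solve (2.3); take the damped step or the weight step; recompute $v$;
>  **End**
> **End**

This is a large-update method with barrier update parameter $\theta=3/4$. Each inner iteration solves at most two linear systems of order $O(n)$.

## 3. Properties of the new kernel function

**Definition 3.1.** Let $\sigma=\sqrt{K/n}$ and
$$\rho(t)=\begin{cases}t-1,&1<t\le2,\\ \max\{3-t,\ (1+\sigma t)^{-1}\},&t\ge2.\end{cases}$$
The function $\psi:(1,\infty)\to\mathbb R_+$ is given by
$$\psi(2)=0,\qquad \psi'(t)=\operatorname{sign}(t-2)\Big(\frac1{\rho(t)}-1\Big).$$

Thus $\psi(t)=t-2-\log(t-1)$ on $(1,2]$. Unlike the kernels of [1], it has its pole at 1 and its minimum at 2. The definition gives $\gamma_i=1/\rho(v_i)$ and
$$\rho(t)\le t-1,\qquad \psi'(t)\le\sigma t\quad(t>1),\qquad \psi'(t)=\sigma t\quad(t\ge3). \tag{3.1}$$

**Lemma 3.1**
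If $t>1$ and $|s|\le\rho(t)/2$, then $t+s>1$ and
$$\psi(t+s)\le\psi(t)+\psi'(t)s+2s^2/\rho(t)^2.$$

*Proof*
The first claim follows from (3.1). The function $\rho$ is 1-Lipschitz, because $\sigma\le(1+\sigma t)^2$. Hence $\rho\ge\rho(t)/2$ between $t$ and $t+s$. On that interval $\psi'$ is Lipschitz, with $|\psi''|\le\rho^{-2}\le4/\rho(t)^2$ almost everywhere. Integrating twice gives the bound. □

**Lemma 3.2**
Let $v>e$.

(i) If $\|v\|^2>18n$, then $\|g\|>3\sqrt K$ and $\|g\|\ge\sigma\|v\|_\infty$.

(ii) If $\|v\|^2\le18n$, then $\Psi(2v)\le36\sqrt{Kn}$.

*Proof*
In (i) we have $\sum_{v_i\ge3}v_i^2>9n$, and $g_i=\sigma v_i$ for these indices. In (ii) we have $2v_i>2$, and (3.1) gives $\psi(t)\le\sigma t^2/2$ for $t\ge2$. □

## 4. Analysis of the interior-point algorithm for $\mathscr P_*(\kappa)$-HLCP

Put $\tau=\omega^*/\omega$. The first lemma is a weighted form of the standard estimate for Newton directions; compare [9] and [11, Theorem 1.1].

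**Lemma 4.1**
If $\|h\|_\infty\le\frac12$, then every $(a,b)\in\mathcal M$ satisfies
$$\sum_i\tau_ib_i^2\le4K\sum_i\tau_i(a_i-h_ib_i)^2.$$
Consequently $(a,b)\mapsto a-hb$ is a bijection from $\mathcal M$ to $\mathbb R^n$.

*Proof*
Let $r=a-hb$. Then $a_i^2-b_i^2\le2r_i^2-b_i^2/2$. By (2.1) and (2.2),
$$0\le\sum_i\tau_i\pi(a_i^2-b_i^2)\le\sum_i\tau_i(2Kr_i^2-b_i^2/2).$$
This proves the inequality. The map is therefore injective, and $\dim\mathcal M=n$. □

**Lemma 4.2**
A damped step preserves strict feasibility and $v>e$, and it decreases $\Psi$ by at least $1/256$.

*Proof*
Multiply $(a,b)$ by $\eta/\nu$. Then $\sum_i(\gamma_i^2a_i^2+\gamma_ib_i^2)=\eta^2$, and $g^Ta\le-\eta/4$ by (2.4). The new point is
$$z^+=z(v+a+b)/v>0,\qquad w^+=w(v+a-b)/v>0.$$
Hence $v^+=\sqrt{(v+a)^2-b^2}$ and
$$0\le v_i+a_i-v_i^+=\frac{b_i^2}{v_i+a_i+v_i^+}\le b_i^2.$$
It follows that $\gamma_i|v_i^+-v_i|\le\eta+\eta^2<\frac12$. Lemma 3.1 gives $v^+>e$ and
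$$\Psi(v^+)-\Psi(v)\le g^Ta+\sum_i\big(\gamma_ib_i^2+4\gamma_i^2a_i^2+4\gamma_i^2b_i^4\big)\le-\frac\eta4+4\eta^2=-\frac1{256}.\qquad\square$$

We measure the error in the weights by $\Omega=\sum_i(\tau_i-\log\tau_i-1)\ge0$.

**Lemma 4.3**
A weight step of Algorithm 1 is well defined and preserves $v>e$. It decreases $\Omega$ by at least $1/50$ and increases $\Psi$ by at most $\sqrt{Kn}$.

*Proof*
Let $\xi=\gamma a$ and $f=\beta+h\alpha$. Since $\|\xi\|,\|b\|\le\nu\le\frac14$,
$$|\alpha_i|\ge\tfrac34|g_i|-|\xi_i|,\qquad|\beta_i|\le|b_i|+\tfrac14|g_i|.$$
For $i\in S$ this yields
$$0<|f_i|=|\beta_i|-\tfrac12|\alpha_i|\le|b_i|+\tfrac12|\xi_i|-\tfrac18|g_i|.$$
So $\|f\|\le\frac38$, and $|g_i|\le3$ on $S$. By Lemma 3.2(i),
$$\|\alpha\|\ge\tfrac34\|g\|-\tfrac14\ge\tfrac23\|g\|\ge2\sqrt K. \tag{4.1}$$

The pair $(a',b')$ exists by Lemma 4.1. By (2.4), $0=\alpha^Ta'+\beta^Tb'=\|\alpha\|^2+f^Tb'$. Hence $\|b'_S\|\ge2\|\alpha\|^2>0$, and the step is well defined. Lemma 4.1 and (4.1) now give
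$$\tau^Tr^-\le\tau^Tr^+,\qquad e^Tr^-=1,\qquad e^Tr^+=K/\|\alpha\|^2\le\tfrac14.$$

Before the projection onto $[1/R,1]$, the step multiplies $\tau_i$ by $1+\eta(r_i^--r_i^+)$. So $\sum_i\tau_i$ does not increase. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the sum $\sum_i\log\tau_i$ increases by at least $\frac34\eta-\frac{17}{16}\eta^2>\frac1{50}$. The projection moves each weight toward $\omega_i^*$ without passing it, so it cannot increase $\Omega$.

It remains to examine the new vector $v^+$, which satisfies
$$\frac{v_i^2}{1+\eta r_i^-}\le(v_i^+)^2\le\frac{v_i^2}{1-\eta r_i^+}.$$

Suppose $v_i^+<v_i$. Then $i\in S$, so $v_i\ge1+\rho(v_i)\ge\frac54$ and $v_i^+>\frac65$. The value of $\psi$ can rise only if $v_i^+<2$, and in that case $v_i-v_i^+\le\eta r_i^-$. Since $\psi'\ge-4$ on $[\frac65,\infty)$, the rise is at most $4\eta r_i^-$.

Suppose $v_i^+\ge v_i$. By (3.1) the rise is at most $\frac\sigma2\big((v_i^+)^2-v_i^2\big)\le\sigma\eta r_i^+v_i^2$.

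By Lemma 3.2(i) and (4.1), $\sigma\|v\|_\infty\le\frac32\|\alpha\|$. The total rise is therefore at most
$$4\eta+\sigma\eta\|v\|_\infty^2\frac K{\|\alpha\|^2}\le\frac18+\frac{9\eta}4\,\frac K\sigma\le\sqrt{Kn}.\qquad\square$$

**Theorem 4.1**
Run Algorithm 1 on a sequence of problems of order $n$ that share an admissible vector in $[1/R,1]^n$. Start the first run with $\omega=e$, and each later run with the final weights of the preceding one. If the runs make $U$ updates of $\mu$ in total, then they take at most $50n\log R$ weight steps and at most
$$256\sqrt{Kn}\,(36U+50n\log R)$$
damped steps. Each run ends in its neighborhood $\mathcal N(\omega,\mu)$.

*Proof*
Initially $\Omega\le n\log R$, and only weight steps change $\Omega$. Lemma 4.3 therefore bounds their number. After each update of $\mu$ we have $\Psi\le36\sqrt{Kn}$ by Lemma 3.2(ii). Since $\Psi\ge0$, Lemmas 4.2 and 4.3 bound the number of damped steps. Each inner loop thus ends, and it ends in $\mathcal N(\omega,\mu)$. □

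Taking $R=1$ and $\bar\mu=\varepsilon/(18n)$ gives the following.

**Corollary 4.1**
Assume (1.2) and $0<\varepsilon\le n\mu_0/2$. From a point of $\mathcal N(e,\mu_0)$, Algorithm 1 finds a feasible point with $z^Tw\le\varepsilon$ in $O\big(\sqrt{(1+\kappa)n}\log\frac{n\mu_0}\varepsilon\big)$ iterations.

## 5. Exact solution of $\mathscr P_*(\kappa)$-HLCP

We use three known facts.

- **(F1)** [5, Lemma 2.1] Every vector $d$ of a subspace of $\mathbb R^m$ is a sum of at most $m$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $d$.
- **(F2)** [6] If $A$ has full row rank, the circuit imbalance of $\ker A$ is the largest modulus of an entry of $A_{\mathcal B}^{-1}A$, over all bases $\mathcal B$. A subspace and its orthogonal complement have the same circuit imbalance. Fixing coordinates at zero or projecting them out does not increase it.
- **(F3)** [4] For an $m\times k$ matrix $A$ of full row rank, let $\bar\chi_A=\max_{\mathcal B}\|A_{\mathcal B}^{-1}A\|$, and let $\bar\chi_A^*$ be the infimum of $\bar\chi_{AD}$ over positive diagonal $D$. In $O(m^2k^2+k^3)$ operations one can compute such a $D$ with $\bar\chi_{AD}\le k(\bar\chi^*_A)^3$.

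### 5.1. Bounds obtained from one run

Let $0<\delta\le\frac12$. A point $p$ of an affine subspace of $\mathbb R^{2n}$ is a *$\delta$-solution* if $-\delta\le p_j\le1$ and $\min\{p_j,p_{\bar j}\}\le\delta$ for all $j$. The next lemma uses a variant of the artificial problem of [9].

**Lemma 5.1**
Let $\mathcal L'\subset\mathbb R^{2n}$ have dimension $n$ and an admissible vector $\omega^*\in[1/R,1]^n$, and let $\|p^0\|_\infty\le1$. One run of Algorithm 1, with $O(\log(R/\delta))$ updates of $\mu$, yields a transversal $J$ such that every $\delta$-solution $p\in p^0+\mathcal L'$ satisfies
$$p_j\le88nKR^3\sqrt\delta\qquad(j\in J).$$
The run is made on a problem of order $2n$ with admissible vector $(\omega^*,\omega^*)$, and it may start from any weights $\omega\in[1/R,1]^{2n}$.

*Proof*
For $i\le n$ put
$$y_i^0=4\sqrt{R/\omega_i}\ge4,\qquad c_i=4\sqrt{R\omega_i}/\omega_{n+i}\in[4,4R^{3/2}].$$
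For $(\tilde z,\tilde w)\in p^0+\mathcal L'$ and $y\in\mathbb R^n$ set
$$z=\tilde z+y,\qquad w=\tilde w+y,\qquad s=c-\tilde z-\tilde w.$$
This defines an HLCP of order $2n$ with pairs $(z_i,w_i)$ and $(y_i,s_i)$. Its directions satisfy
$$\Delta z_i\Delta w_i+\Delta y_i\Delta s_i=\Delta\tilde z_i\Delta\tilde w_i+(\Delta y_i)^2.$$
Since $\pi$ is subadditive and nondecreasing, $(\omega^*,\omega^*)$ is admissible.

At $(\tilde z,\tilde w)=p^0$ and $y=y^0$, all variables are positive and all weighted products lie in $[8R,25R]$. So this point belongs to $\mathcal N(\omega,4R)$. Run Algorithm 1 from it with $\bar\mu=4\delta$. At the end $\delta\le\mu<4\delta$, every unweighted product exceeds $\mu$, and these products sum to at most $36nR\mu$. Let $x=(z,w)$ be taken from the final point, and let $J$ select a smaller entry of each of its pairs. Then $x_{\bar j}>\sqrt\mu$ for $j\in J$.

A $\delta$-solution $p$, together with $y=\delta e$, gives a feasible point of the same problem. Its products sum to at most $3n\delta+n\delta(4R^{3/2}+1)\le8nR^2\mu$. By Lemma 2.1, $(p_j+\delta)x_{\bar j}\le44nKR^3\mu$, and the claim follows. □

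### 5.2. Compression of the right-hand side

In this subsection $\mathcal L$ itself has circuit imbalance at most $\chi$ and an admissible vector in $[1/R,1]^n$. Put
$$B=400nKR^3\chi,\qquad\delta=B^{-8}.$$

The positive entries of a solution may be arbitrarily far apart, but there are at most $n$ of them. We measure them on a nonlinear scale that omits the empty ranges.

A *compression* is an odd function $\Phi:\mathbb R\to[-1,1]$ such that, on $(0,\infty)$, $\Phi$ is positive and nondecreasing and $\lambda(t)=\Phi(t)/t$ is nonincreasing. Such a function is subadditive on $[0,\infty)$, and $\Phi(st)\le s\Phi(t)$ for $s\ge1$ and $t\ge0$.

**Algorithm 2**

> **Input** $A$, $q$, $K$, $R$, $\chi$.
> **Begin** $\Phi=\operatorname{sign}$; $u=\omega=e\in\mathbb R^{2n}$.
> **Repeat** the following round $38n+1$ times.
>
> 1. Scan the columns of $A$ in order of nonincreasing $u_j$, keeping each column that is independent of those already kept. Let $\hat x$ be the basic solution of $Ax=q$ for this basis. It may have negative entries.
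> 2. Scan the indices with $\hat x_j\ne0$ in order of nonincreasing $|\hat x_j|$. If the current $\Phi$ has $\Phi(|\hat x_j|)>\delta u_j$, put $t_j=B|\hat x_j|$ and replace $\Phi$ on $(0,\infty)$ by $\min\{\Phi,\varphi_j\}$, where $\varphi_j(t)=\Phi(t_j)\max\{t/t_j,\ B^{-9}\}$. Keep $\Phi$ odd.
> 3. Put $D=B^2\operatorname{diag}(u)$ and $p^0=D^{-1}\Phi(\hat x)$. If $\|p^0\|_\infty>1$, stop. Otherwise obtain $J$ from Lemma 5.1 for $p^0+D^{-1}\mathcal L$, starting from the current weights $\omega$ and keeping the final ones.
> 4. Replace $u_j$ by $u_j/B$ for $j\in J$.
>
> **Output** a transversal $Z$ that selects a smaller entry of $u$ in each pair.

The function $\Phi$ remains a compression and never increases on $(0,\infty)$. After $k$ rounds, $u_ju_{\bar j}=B^{-k}$ for all $j$. Hence $\omega^*$ is admissible for $D^{-1}\mathcal L$ in every round.

Suppose that (1.1) has a solution, and fix any solution $x^*$. We shall show that the algorithm preserves
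$$\Phi(x_j^*)\le u_j\qquad\text{for all }j, \tag{5.1}$$
which holds at the start.

**Lemma 5.2**
Suppose (5.1) holds at the start of a round.

(i) If $\hat x_j\ne0$, some $k$ has $u_k\le u_j$ and $|\hat x_j|\le Bx_k^*$. Hence $\Phi(|\hat x_j|)\le Bu_j$ for all $j$, and step 3 does not stop.

(ii) After step 2, each $j$ satisfies at least one of the following:

- (a) $\Phi(|\hat x_j|)\le\delta u_j$;
- (b) $\hat x_j\ne0$, and $\lambda$ is constant on $W_j=[\delta|\hat x_j|,\ B|\hat x_j|]$.

*Proof*
(i) Let $\mathcal B$ be the basis and $T=A_{\mathcal B}^{-1}A$, with rows indexed by $\mathcal B$. Then $\hat x_j=\sum_kT_{jk}x_k^*$, and $|T_{jk}|\le\chi$ by (F2). By the order of the scan, $T_{jk}\ne0$ implies $u_k\le u_j$. One such $k$ has $|\hat x_j|\le2n\chi x_k^*\le Bx_k^*$. Then $\Phi(|\hat x_j|)\le B\Phi(x_k^*)\le Bu_j$.

(ii) An index that causes no replacement satisfies (a), because $\Phi$ never increases.

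Suppose $j$ causes a replacement. Since $\lambda$ is nonincreasing, $\varphi_j\ge\Phi$ on $[t_j,\infty)$ and $\varphi_j\le\Phi$ on $W_j$. So $\Phi$ is unchanged on $[t_j,\infty)$ and becomes $\Phi(t_j)t/t_j$ on $W_j$.

Indices $j'$ scanned later in the round have $t_{j'}\le t_j$, so they leave $\Phi(t_j)$ unchanged. Every compression satisfies $\Phi(t)\ge\Phi(t_j)t/t_j$ for $0<t\le t_j$, so they cannot lower $\Phi$ on $W_j$ either. Thus (b) holds. □

**Lemma 5.3**
Each round preserves (5.1).

*Proof*
Step 2 preserves (5.1). Let $\Phi$ be the function after this step. By (F1), write $x^*-\hat x=\sum_l\zeta^l$ with at most $2n$ sign-consistent elementary vectors. Define
$$\lambda_l=\lambda(\|\zeta^l\|_\infty),\qquad p=\Phi(\hat x)+\sum_l\lambda_l\zeta^l\ \in\ \Phi(\hat x)+\mathcal L.$$
If $\zeta^l_j\ne0$, then $|\zeta_j^l|\le\|\zeta^l\|_\infty\le\chi|\zeta_j^l|$. Therefore
$$\Phi(\chi|\zeta_j^l|)/\chi\le\lambda_l|\zeta_j^l|\le\Phi(|\zeta_j^l|). \tag{5.2}$$
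Also $\Phi(|\zeta_j^l|)\le\Phi(x_j^*)+\Phi(|\hat x_j|)\le2Bu_j$. Hence $|p_j|\le(4n+1)Bu_j\le B^2u_j$.

We claim that
$$p_j\ge\frac{\Phi(x_j^*)}{4\chi}-\delta B^2u_j\ \ \text{for all }j,\qquad p_j\le\delta B^2u_j\ \ \text{if }x_j^*=0. \tag{5.3}$$

*Case 1: $x_j^*\le3|\hat x_j|$.* Here $|\zeta_j^l|\le4|\hat x_j|$ for all $l$. It suffices to show that $|p_j-\Phi(x_j^*)|\le\delta B^2u_j$.

Under (a), inequality (5.2) gives $|p_j|+\Phi(x_j^*)\le(8n+4)\delta u_j$, which is enough.

Under (b), let $\bar\lambda$ be the value of $\lambda$ on $W_j$. Then
$$p_j-\Phi(x_j^*)=\sum_l(\lambda_l-\bar\lambda)\zeta_j^l+\big(\bar\lambda x_j^*-\Phi(x_j^*)\big).$$
The $l$-th term vanishes if $|\zeta_j^l|\ge\delta|\hat x_j|$, since then $\|\zeta^l\|_\infty\in W_j$. The last term vanishes if $x_j^*\ge\delta|\hat x_j|$. Each remaining term is a difference of two numbers of the same sign, both of modulus at most
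$$\Phi(\delta|\hat x_j|)=\delta\Phi(|\hat x_j|)\le\delta Bu_j.$$
There are at most $2n+1\le B$ terms, so the bound follows.

*Case 2: $x_j^*>3|\hat x_j|$.* Here all $\zeta_j^l\ge0$, and their sum $d=x_j^*-\hat x_j$ is at least $\max\{x_j^*/2,\ 2|\hat x_j|\}$. By (5.2) and subadditivity,
$$Q:=\sum_l\lambda_l\zeta_j^l\ge\frac{\Phi(\chi d)}\chi\ge\frac{\Phi(x_j^*)}{2\chi}.$$
Under (a), $p_j\ge Q-\delta u_j$. Under (b), we also have $Q\ge\Phi(2\chi|\hat x_j|)/\chi=2\Phi(|\hat x_j|)$, so $p_j\ge Q/2$. This proves (5.3).

Since $x^*$ is complementary, $D^{-1}p$ is a $\delta$-solution in $p^0+D^{-1}\mathcal L$. For $j\in J$, Lemma 5.1 gives $p_j\le88nKR^3B^{-2}u_j$. By (5.3),
$$\Phi(x_j^*)\le4\chi(p_j+B^{-6}u_j)\le356nKR^3\chi B^{-2}u_j\le u_j/B.$$
So step 4 preserves (5.1). □

The next lemma bounds the range of the compressed scale, however many replacements are made.

**Lemma 5.4**
Throughout Algorithm 2, $\Phi(t)\ge B^{-19n}$ for all $t>0$.

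*Proof*
For each $k$ with $x_k^*>0$ let
$$E_k(t)=\max\Big\{B^{-19},\ \min\Big\{1,\ \frac t{B^2x_k^*}\Big\}\Big\},$$
and let $E$ be the product of these nondecreasing functions. There are at most $n$ factors, so $E\ge B^{-19n}$. We show that $\Phi\ge E$ on $(0,\infty)$. This holds at the start.

Consider a replacement caused by $j$, and assume $\Phi\ge E$ just before it. We need $\varphi_j(t)\ge E(t)$ for $0<t\le t_j$. Take $k$ from Lemma 5.2(i). Then $t_j\le B^2x_k^*$ and
$$\Phi(t_j)\ge\Phi(|\hat x_j|)>\delta u_j\ge\delta u_k\ge\delta\Phi(x_k^*)\ge B^{-8}E(x_k^*). \tag{5.4}$$

If $t\ge B^{-17}x_k^*$, then $E_k(t)=E_k(t_j)t/t_j$. Hence
$$E(t)\le E(t_j)\,t/t_j\le\Phi(t_j)\,t/t_j\le\varphi_j(t).$$

If $t<B^{-17}x_k^*$, then $E_k(t)=B^{-17}E_k(x_k^*)$. By (5.4),
$$E(t)\le B^{-17}E(x_k^*)\le B^{-9}\Phi(t_j)\le\varphi_j(t).\qquad\square$$

**Theorem 5.1**
Let $K$, $R$ and $\chi$ be given. Suppose $\mathcal L$ has circuit imbalance at most $\chi$ and an admissible vector in $[1/R,1]^n$. Then $O(\sqrt K\,n^{3/2}\log B)$ inner iterations suffice to solve (1.1) exactly or to decide that it has no solution.

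*Proof*
Algorithm 2 makes $O(n\log B)$ updates of $\mu$, on problems that share the admissible vector $(\omega^*,\omega^*)$. By Theorem 4.1 it takes $O(\sqrt K\,n^{3/2}\log B)$ inner iterations, whether or not a solution exists.

Suppose $x^*$ is a solution. For $j\in Z$, Lemma 5.3 gives
$$\Phi(x_j^*)\le u_j\le B^{-(38n+1)/2}<B^{-19n}.$$
So $x_j^*=0$ by Lemma 5.4. Let $I$ be the complement of $Z$. The system $A_Iy=q$, $y\ge0$ is then feasible, and each of its solutions, padded with zeros, solves (1.1).

To find one, we use a lexicographic objective, a device of Tardos [14]. Number $I$ by $1,\dots,n$, and put $c_i=B^i$ and $V=\ker A_I$. The problem $\min\{c^Ty:A_Iy=q,\ y\ge0\}$ has an optimal solution, since $c>0$. Its optimality conditions
$$A_Iy=q,\qquad s\in c+V^\perp,\qquad (y,s)\ge0,\qquad ys=0$$
form a solvable HLCP with subspace $V\times V^\perp$. This subspace has admissible vector $e$, and its circuit imbalance is at most $\chi$ by (F2). Fix a solution $(y^*,s^*)$. A second run of Algorithm 2 gives a set $Y$ with $y_i^*=0$ on $Y$ and $s_i^*=0$ off $Y$.

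We claim that $y^*$ is the only solution of the linear system $A_Iy=q$, $y_Y=0$. Otherwise (F1) gives an elementary $\zeta\in V$ that vanishes on $Y$, and then $c^T\zeta=(s^*)^T\zeta=0$. But if $i$ is the last index in the support of $\zeta$, then
$$|c^T\zeta|\ge|\zeta_i|B^i\Big(1-\frac\chi{B-1}\Big)>0.$$
So Gaussian elimination finds $y^*$.

The procedure therefore succeeds whenever (1.1) is solvable. If a run stops, a linear system is inconsistent, or the final vector fails (1.1), we correctly report that there is no solution. □

### 5.3. The complexity bound

It remains to obtain the hypotheses of Theorem 5.1 from (A1) and (A2). A square matrix $H$ is *irreducible* if the digraph with arcs $\{(i,j):H_{ij}\ne0\}$ is strongly connected. Matrices of order one count as irreducible.

**Lemma 5.5**
Let $H$ be irreducible of order $n$, and let $\{(z,Hz):z\in\mathbb R^n\}$ have circuit imbalance at most $\chi$. Then every admissible vector satisfies $\omega_i^*\le4n^2\chi^2K\omega_j^*$ for all $i,j$.

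*Proof*
Let $i\ne j$, and take a shortest path $i=i_0,\dots,i_l=j$. The submatrix of $H$ with rows $i_0,\dots,i_{l-1}$ and columns $i_1,\dots,i_l$ is triangular with nonzero diagonal.

Let $D=\operatorname{diag}(d)$, and consider the minor of $H+D$ without row $j$ and column $i$, as a polynomial in $d$. Its coefficient at $\prod_{k\notin\{i_0,\dots,i_l\}}d_k$ is, up to sign, the determinant of that submatrix. So this polynomial is nonzero, as is $\det(H+D)$. Hence some $d>0$ has $\big((H+D)^{-1}\big)_{ij}\ne0$.

Let $z$ be column $j$ of $(H+D)^{-1}$ and let $w=Hz$. Then $z_kw_k=-d_kz_k^2\le0$ for $k\ne j$, and $z_iw_i<0$. Decompose $(z,w)$ by (F1), and rescale each elementary vector to have $\ell_\infty$-norm 1. The new sum has the same sign pattern, and its nonzero entries have moduli in $[1/\chi,2n]$. For this vector, (2.1) gives $\omega_i^*\chi^{-2}\le4n^2K\omega_j^*$. □

**Lemma 5.6**
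Let $H=\begin{pmatrix}H_{11}&0\\H_{21}&H_{22}\end{pmatrix}$, and suppose $\{(z,Hz)\}$ has an admissible vector. Suppose $(z_1^*,z_2^*)$ solves the problem $w=Hz+q$ and $z_1$ solves the problem $w_1=H_{11}z_1+q_1$. Then $(z_1,z_2^*)$ also solves the whole problem.

*Proof*
Put $d=z_1-z_1^*$ and $f=H_{21}d$. Complementarity gives $d\,(H_{11}d)\le0$. For the vector $z=(d,-tf)$, the products in the second block are $-tf_i^2+t^2f_i(H_{22}f)_i$. If $f\ne0$ and $t>0$ is small, then all products are nonpositive and one is negative. This contradicts (2.1). So $H_{21}z_1=H_{21}z_1^*$, which proves the claim. □

**Theorem 5.2**
Let $M,N,q$ be real data, and let $\kappa$ and $\chi$ satisfying (A1) and (A2) be given. A deterministic algorithm, which needs no starting point, finds an exact solution of (1.1) or correctly reports that none exists, in
$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(n+\kappa+\chi)\big)$$
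inner iterations. The total number of arithmetic operations is $O(n^3)$ times this bound.

*Proof*
By (A2) and (F2), $\bar\chi_A^*\le2n\chi$. Rescale the columns by (F3). The circuit imbalance is then at most $\chi_1=16n^4\chi^3$, and an admissible vector still exists.

Since $\det(M+N)\ne0$, multilinearity of the determinant shows that some transversal is a basis of $A$. To find one, keep one of the two summands in each column in turn, so that the determinant stays nonzero. After exchanging the names $z_i$ and $w_i$ where necessary, the equations take the form $w=Hz+q'$. Permute the indices so that $H$ is block lower triangular, with irreducible diagonal blocks $H_{kk}$ of orders $n_k$.

The subspace $\{(z_k,H_{kk}z_k)\}$ is obtained by fixing the other $z$-variables at zero and projecting out the other $w$-variables. It inherits an admissible vector, and its circuit imbalance is at most $\chi_1$ by (F2). By Lemma 5.5, a multiple of this vector lies in $[1/R,1]^{n_k}$, where $R=4n^2\chi_1^2K$.

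Apply Theorem 5.1 to the blocks in order, substituting each solution into the later equations. If all blocks are solved, we have a solution of (1.1). Conversely, if (1.1) is solvable, then Lemma 5.6 and induction show that every block problem encountered is solvable.

For every block, $\log B=O(\log(n+\kappa+\chi))$. Also $\sum_kn_k^{3/2}\le n^{3/2}$. This gives the iteration bound.

An inner iteration costs $O(n^3)$ operations. So do steps 1, 2 and 4 of a round, because $\Phi$ is a minimum of $O(n^2)$ explicit functions and is evaluated $O(n)$ times. There are $O(n)$ rounds in all, and the preprocessing costs $O(n^4)$. □

For LO one has $\mathcal L=V\times V^\perp$, so one may take $\kappa=0$ and any $\chi>\bar\chi^*$. The exponent $2.5$ of [4] then drops to $1.5$. Table 1 collects the bounds, with $\mu_0=1$.

| Method | Output | Complexity result |
|---|---|---|
| [12], best $p$, fixed $\kappa$ | accuracy $\varepsilon$ | $O(\sqrt n\log n\log\frac n\varepsilon)$ |
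| [11] | accuracy $\varepsilon$ | $O(\min\{(1+\kappa)\sqrt n,\sqrt{1+\kappa}\,n^{9/8}\}\log\frac n\varepsilon)$ |
| [4], LO only | exact | $O(n^{2.5}\log n\log(n+\bar\chi^*))$ |
| Corollary 4.1, under (1.2) | accuracy $\varepsilon$ | $O(\sqrt{(1+\kappa)n}\log\frac n\varepsilon)$ |
| Theorem 5.2, under (A1), (A2) | exact | $O(\sqrt{1+\kappa}\,n^{1.5}\log(n+\kappa+\chi))$ |

Table 1. Iteration bounds. The bounds involving $\varepsilon$ assume a centered interior starting point.

## 6. Conclusions and proposals for further research

Under (A1) and (A2), a large-update kernel method solves the HLCP exactly, with an iteration bound that is independent of the right-hand side and of the scaling of the variables. Two facts give the exponent $3/2$. Compression reduces the problem to $O(n)$ runs of moderate accuracy, and these runs share the cost of learning the weights.

The results concern exact arithmetic, and we report no numerical experiments. The algorithm takes $\kappa$ and $\chi$ as input. It does not give a polynomial-time algorithm for all sufficient problems, because the bound is polynomial in $\kappa$ and not in $\log\kappa$. Natural next questions are a finite-precision version, a smaller power of $\kappa$, and a number of rounds governed by the rank of $M$.
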